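# The Exact Price of Noisy Actuation in Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner must identify the best of $K$ arms by sending commands to an agent that never sees the rewards. The command channel is known only to lie in a compact convex set, for example the set of all channels with a given support, and it may change adversarially in every round. For Gaussian rewards, we determine the optimal slowdown relative to noiseless actuation, apart from one boundary case in which the bounds differ by less than $0.043$. The slowdown is governed by an integer $L$, the smallest list size at which commands can be list decoded. When $L$ is finite, the slowdown is $1$, $\min\{L,2\}$ or $\min\{L,K/2\}$, according to whether the noise observes only the link, also the rewards, or also the executed arms. For support constraints, positive zero-error capacity is the special case $L=1$. Thus an agent can be steered efficiently even when it cannot decode one bit without error.

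## I. Introduction

When a learner acts through a remote agent, noise on the command link changes which arm is pulled, and the learner is not told about the change. Karakas, Hanna, Yang and Fragouli [1] asked when best-arm identification (BAI) over such a link has guarantees that depend only on which errors are possible, and not on their probabilities. They gave schemes for channels of positive zero-error capacity, and proposed that condition as the threshold.

We show that the threshold lies elsewhere, and we compute the best possible guarantee. The agent does not need to know which command was sent. It can narrow the command down to a list and execute every entry, provided that the learner can recognize the useful pulls from the rewards alone.

We work with an arbitrary compact convex set $\mathcal W$ of channels. The noise selects a member of $\mathcal W$ in every round. This is the uncertainty that a zero-error code withstands when $\mathcal W$ consists of all channels with a given support. The *price* is the smallest factor by which the optimal noiseless sample complexity must be multiplied to be attainable on every instance. We associate with $\mathcal W$ a *confusion number* $L$. For a support constraint, $L$ is the largest $\ell$ such that every $\ell$ inputs have a common possible output. For $K\ge4$, our findings are as follows.

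- **Case 1 (The noise sees the link).** The price is $1$ unless $\mathcal W$ contains a channel whose output is independent of its input. The agent uses the rewards to pass a secret codebook to the learner.
- **Case 2 (The noise also sees the rewards).** The price is exactly $2$ for every finite $L\ge2$. By challenging the learner, the agent determines the instance up to a shift and a reflection, and no protocol can resolve the reflection.
- **Case 3 (The noise also sees the executed arms).** The price is $\min\{L,K/2\}$, except that for $K=2L-1$ we determine it only to within $0.043$.

In all remaining situations the price is $K/2$, which is the price of having no link at all. We also give a deterministic scheme with a finite-sample guarantee for sub-Gaussian rewards.

**Related Work.** Noiseless BAI is treated in [2], [3], and the idea of estimating the instance before choosing a design goes back to Chernoff [4]. Noisy commands have been studied for erasures [5], [6], for action-manipulation attacks [7], and for general memoryless channels in [1], which is the closest work. Its channel-independent guarantees are upper bounds for $L=1$.

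The relevance of common outputs to zero-error communication is due to Shannon [8] and, for lists, to Elias [9]. Minimal list sizes for arbitrarily varying channels with oblivious jammers are characterized through symmetrizability in [10]–[12]. Our noise is adaptive, which leads instead to tests between convex sets of distributions, as in [13].

We borrow four further ideas. Case 1 uses feedback to create common randomness [14]. The challenge in Case 2 is modeled on the interactive proof for graph non-isomorphism [15]. The scheduling ratios $\ell$ and $(\ell+1)/2$ are those of expanding search on a star [16]. The list code of Section VII is the standard random perfect hash family [17].

**Paper Organization.** Section II gives the model and the main theorem. Section III reduces the theorem to questions about what the agent can know. Sections IV–VI answer these questions in Cases 1–3, and Section VII gives the finite-sample scheme. The longer proofs are in the appendices.

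## II. Model and Objectives

### A. Bandit instance and objective

The arms are $\mathcal K=\{0,\dots,K-1\}$. Outside Section VII, arm $a$ yields independent $\mathcal N(\mu_a,1)$ rewards. The vector $\mu$ lies in the set $\mathcal M\subset\mathbb R^K$ of vectors with a unique best arm $a^\star$. We write $\Delta_a=\mu_{a^\star}-\mu_a$ and $\Delta_{\min}=\min_{a\ne a^\star}\Delta_a$. Logarithms are natural, $\delta$ is the permitted error probability, and $D=\log(1/\delta)$.

Let $\mathrm{Alt}(b)=\{\lambda\in\mathbb R^K:\lambda_b\le\max_{a\ne b}\lambda_a\}$. For $n\in\mathbb R_+^K$ define, with $0/0=0$,

$$
g(n;\mu)=\inf_{\lambda\in\mathrm{Alt}(a^\star)}\frac12\sum_a n_a(\mu_a-\lambda_a)^2
=\min_{a\ne a^\star}\frac{\Delta_a^2}{2}\,\frac{n_{a^\star}n_a}{n_{a^\star}+n_a}. \tag{1}
$$

This function is nondecreasing, homogeneous and Lipschitz in $n$. Put

$$
T^\star(\mu)=\min\{\|n\|_1:g(n;\mu)\ge1\}.
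$$

The optimal noiseless sample complexity is $(1+o(1))T^\star(\mu)D$ as $\delta\to0$ [3]. Since $nn'/(n+n')\le(n+n')/4$, we have $T^\star(\mu)\ge8/\Delta_{\min}^2$.

### B. Actuation channel and the view of the noise

Let $\mathcal W$ be a nonempty compact convex set of channels between finite alphabets $\mathcal X$ and $\mathcal Y$. Round $t$ proceeds as follows.

1. The learner chooses $X_t$ from its past inputs and the past rewards $r^{t-1}$.
2. The noise chooses $W_t\in\mathcal W$, and the agent receives $Y_t\sim W_t(\cdot\mid X_t)$.
3. The agent chooses an arm $A_t$ from $(Y^t,A^{t-1})$.
4. The learner observes a reward $r_t$ of arm $A_t$. It observes neither $Y_t$ nor $A_t$.

When choosing $W_t$, the noise sees $(X^{t-1},Y^{t-1})$ in Case 1. It also sees $r^{t-1}$ in Case 2, and both $r^{t-1}$ and $A^{t-1}$ in Case 3.

All three parties may use private coins. The protocol is public, and there is no preshared secret. A noise strategy may be tailored to the protocol and to the instance. After stopping, the learner sends a fixed symbol, so that $A_t$ is defined for all $t$.

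The learner stops at time $\tau$ and outputs $\hat a$. A protocol is *$\delta$-correct* if $\Pr(\tau<\infty,\hat a\ne a^\star)\le\delta$ for every instance and every noise strategy. "With high probability" (w.h.p.) means with probability tending to one, for fixed $\mu$ and uniformly over noise strategies.

The *price* $\rho_j$ in Case $j$ is the infimum of the $\rho$ for which some family of $\delta$-correct protocols satisfies

$$
\tau\le\rho\,T^\star(\mu)D\quad\text{w.h.p. as }\delta\to0,\quad\text{for every }\mu\in\mathcal M.
$$

The *expected price* $\bar\rho_j$ is defined in the same way from the condition

$$
\limsup_{\delta\to0}\ \sup_{\text{noise}}\ \mathbb E[\tau]/D\le\rho\, T^\star(\mu).
$$

A fixed unknown channel is a permitted noise strategy, so all our upper bounds apply to it.

### C. Confusion number and list decoding

For an input distribution $P$, let $P\mathcal W=\{PW:W\in\mathcal W\}$ be the compact convex set of output distributions that the noise can produce. The *confusion number* is

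$$
L=\sup\Big\{\ell:\ \bigcap_{i=1}^{\ell}P_i\mathcal W\ne\emptyset\ \text{ for all }P_1,\dots,P_\ell\Big\}. \tag{2}
$$

By compactness, $L=\infty$ exactly when one distribution lies in every $P\mathcal W$. Call a channel *useless* if all its rows are equal. If $\mathcal W$ contains a useless channel, then $L=\infty$.

Given nonempty sets $\mathcal Y(x)\subseteq\mathcal Y$, their *support class* consists of all channels for which $W(\cdot\mid x)$ is supported in $\mathcal Y(x)$ for every $x$.

**Lemma 1.** *For a support class, $L$ is the supremum of the $\ell$ such that every $\ell$ inputs, with repetitions allowed, have a common possible output. Hence $L=1$ exactly when the zero-error capacity is positive, and $L=\infty$ exactly when the class contains a useless channel.*

*Proof.* Point masses in (2) show that common outputs are necessary. Conversely, suppose $f(x_1,\dots,x_\ell)\in\bigcap_i\mathcal Y(x_i)$ for all tuples. For independent $X_i\sim P_i$, the law of $f(X_1,\dots,X_\ell)$ lies in every $P_i\mathcal W$. The zero-error capacity is positive exactly when two inputs have no common output [8]. Finally, an output common to all inputs gives a useless channel. ∎

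**Lemma 2 (List decoding).** *Let $L<\infty$. For every finite message set and every $\eta>0$, there is a code with the following properties in all three cases. The decoder computes from the channel outputs a list of at most $L$ messages. Conditionally on the past, the list contains the transmitted message with probability at least $1-\eta$.*

*Proof.* Choose $P_0,\dots,P_L$ with $\bigcap_iP_i\mathcal W=\emptyset$. By compactness there is $\gamma>0$ such that every distribution on $\mathcal Y$ has sup-distance at least $\gamma$ from some $P_i\mathcal W$.

Give each set $\{m_0<\dots<m_L\}$ of messages its own segment of $n$ rounds. If the message is $m_i$, the learner sends fresh i.i.d. symbols from $P_i$ in that segment. If the message is outside the set, it sends anything. The decoder deletes each $m_i$ for which the empirical output distribution of the segment has distance at least $\gamma$ from $P_i\mathcal W$.

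Every set of $L+1$ messages loses a member, so at most $L$ messages survive. If $m_i$ is sent, the conditional output laws $P_iW_t$ have their average in $P_i\mathcal W$. By the Azuma–Hoeffding inequality, the segment deletes $m_i$ with probability at most $2|\mathcal Y|e^{-2n\gamma^2}$. Take $n$ large. ∎

### D. Main result

**Theorem 1.** *Let $K\ge4$.*

1. *If $\mathcal W$ contains no useless channel, then $\rho_1=\bar\rho_1=1$. Otherwise $\rho_1=K/2$.*
2. *If $L<\infty$, then $\rho_2=\min\{L,2\}$ and $\bar\rho_2=(\rho_2+1)/2$. Otherwise $\rho_2=K/2$.*
3. *If $K\ne2L-1$, then $\rho_3=\min\{L,K/2\}$. If $K=2L-1$, then*
$$\frac K2-\frac{3-2\sqrt2}{4}\le\rho_3\le\frac K2.$$
*Moreover, $\bar\rho_3=(L+1)/2$ whenever $K\ge2L$.*

We do not determine the expected price outside the stated ranges.

### E. Typewriter channels and bounded error probability

*Example (Typewriters).* Let $\mathcal X=\mathcal Y=\mathcal K$ and $\mathcal Y(x)=\{x,\dots,x+w-1\}$ modulo $K$. A set of inputs has no common output exactly when the complementary arcs cover the cycle. Hence $L=\lceil K/(K-w)\rceil-1$ for $w<K$. For $K=6$, Theorem 1 gives the following values.

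| Width $w$ | Zero-error capacity | $L$ | $\rho_1$ | $\rho_2$ | $\rho_3$ |
|---|---|---|---|---|---|
| 2, 3 | positive | 1 | 1 | 1 | 1 |
| 4 | 0 | 2 | 1 | 2 | 2 |
| 5 | 0 | 5 | 1 | 2 | 3 |
| 6 | 0 | $\infty$ | 3 | 3 | 3 |

In the last three rows every two inputs are confusable. The confusability graph therefore does not determine the price in any of the three cases.

*Example (Error probability at most $\varepsilon$).* Let $\mathcal X=\mathcal Y=\mathcal K$ and $\mathcal W=\{W:W(x\mid x)\ge1-\varepsilon\text{ for all }x\}$. Then $P\mathcal W=\{Q:Q\ge(1-\varepsilon)P\}$. These sets meet exactly when $(1-\varepsilon)\sum_y\max_iP_i(y)\le1$. For $\varepsilon<1-1/K$ it follows that $L=\lfloor1/(1-\varepsilon)\rfloor$. For large $K$, the price $\rho_3$ is thus an integer staircase with jumps at $\varepsilon=\frac12,\frac23,\frac34,\dots$

## III. Two Reductions

### A. From lists to sample complexity

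Let $G_k=k^{-1}\mathbb Z^K\cap[-k,k]^K$. An *$\ell$-briefing* is a sequence of fixed-length protocols, indexed by $k$, after which the agent holds a list of at most $\ell$ points of $G_k$. We require that for every $\mu\in\mathcal M$ and $\theta>0$, w.h.p. as $k\to\infty$, some entry $\nu$ satisfies

$$
|(\nu_a-\nu_b)-(\mu_a-\mu_b)|\le\theta\Delta_{\min}\quad\text{for all }a,b. \tag{3}
$$

The learner need not know the list.

**Proposition 1.** *We always have $\rho_j\le K/2$. If an $\ell$-briefing exists in Case $j$, then $\rho_j\le\ell$ and $\bar\rho_j\le(\ell+1)/2$.*

*Proof sketch.* The agent executes the optimal design of each entry in turn, using a public pseudorandom arm sequence assigned to its list. The learner fits the sequence and the means jointly. A wrong sequence explains the rewards essentially no better than a constant vector of means does. Constant vectors already belong to $\mathrm{Alt}(a^\star)$, so ignorance of the list costs nothing to first order. The full proof is in Appendix A.

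All our briefings begin with the same *estimation stage*. The agent pulls each arm $k$ times in a public order, while the learner sends a fixed symbol. The learner rounds the empirical means to a nearest point $\hat\mu\in G_k$. Then $\hat\mu\to\mu$ in probability.

### B. From indistinguishability to lower bounds

A finite family of instances is *confusable* in Case $j$ if, for every protocol, there is a noise strategy for each instance such that $(A_t)_{t\ge1}$ has the same law under all of them.

Let $E$ be a graph on $\mathcal K$, identified with its edge set. A family $(\mu^e)_{e\in E}$ is an *$\eta$-family for $E$* if, for every $e$:

- the two best arms of $\mu^e$ are the endpoints of $e$;
- their gap is $1$;
- $T^\star(\mu^e)\le8+\eta$.

Such families exist. Give the endpoints means $1$ and $0$, and give all other arms mean $-R$. For large $R$, the allocation with weight $4$ on each endpoint and $\eta/K$ elsewhere has $g\ge1$.

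Define

$$
\kappa(E)=\tfrac18\min\Big\{\|n\|_1:\ n\in\mathbb R_+^K,\ \frac{n_an_b}{n_a+n_b}\ge2\ \text{ for all }\{a,b\}\in E\Big\}.
$$

**Proposition 2.** *Suppose that for every $\eta>0$ some $\eta$-family for $E$ is confusable in Case $j$. Then $\rho_j\ge\kappa(E)$. If $E$ is a matching with $\ell$ edges, then also $\bar\rho_j\ge(\ell+1)/2$.*

*Proof sketch.* On $\mu^e$, the learner cannot stop before the endpoints of $e$ have been sampled enough. The arm sequence has one law for all $e$, so it must serve every edge by the same deadline. The full proof is in Appendix B.

The quantity $\kappa$ is additive over components, and

$$
\kappa(\text{edge})=1,\qquad\kappa(\text{triangle})=\tfrac32,\qquad\kappa(\text{two-edge path})=\tfrac{3+2\sqrt2}{4}. \tag{4}
$$

The first two values follow from $n_a+n_b\ge8$, with equality at weights $4$. For the path, the two leaves may be given the same weight $n_1$. If the center has weight $n_0$, the constraint is $1/n_0+1/n_1\le1/2$, and Cauchy–Schwarz gives $\min(n_0+2n_1)=2(1+\sqrt2)^2$.

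**Corollary 1.** *We always have $\rho_j,\bar\rho_j\ge1$. If every finite family is confusable in Case $j$, then $\rho_j=K/2$.*

*Proof.* A single instance is confusable, which gives the first claim. For the second, partition the arms into edges and, if $K$ is odd, one triangle. Apply Propositions 1 and 2. ∎

## IV. Case 1: A Secret Codebook Sent Through the Rewards

Here the rewards form a channel from the agent to the learner that the noise cannot observe.

**Proposition 3.** *If $\mathcal W$ contains no useless channel, a $1$-briefing exists in Case 1.*

*Proof.* For a distribution $J$ on $\mathcal X\times\mathcal Y$ with output marginal $J_Y$, put

$$
d(J)=\max_{x,y}\big|J(x,y)-J_Y(y)/|\mathcal X|\big|.
$$

Let $J_W(x,y)=W(y\mid x)/|\mathcal X|$. By compactness, there is $\gamma>0$ with $d(J_W)\ge2\gamma$ for all $W\in\mathcal W$.

After the estimation stage, the agent privately draws independent uniform words $c(\nu)\in\mathcal X^k$, one for each $\nu\in G_k$. This codebook has a binary description of length polynomial in $k$. For each pair $a<b$ and each bit of the description, the agent makes $k$ pulls, all of $a$ if the bit is $0$ and all of $b$ otherwise. The learner continues to send a fixed symbol.

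The learner selects a pair maximizing $|\hat\mu_a-\hat\mu_b|$. It decodes each bit according to which of the two estimates is nearer to the average of the $k$ rewards. Since $\mu$ is not constant, each bit has error probability $e^{-\Omega(k)}$ once $\hat\mu$ is close enough to $\mu$. So the entire codebook is recovered w.h.p.

The learner now sends $c(\hat\mu)$. The agent outputs a point $\nu$ that maximizes $d(J_\nu)$, where $J_\nu$ is the joint empirical distribution of $c(\nu)$ and the received word.

It suffices to analyze the process in which the learner is handed the true codebook, because the two processes agree w.h.p. Condition on $\hat\mu$. Each transmitted symbol is uniform and independent of everything the noise has seen. By Azuma–Hoeffding, $J_{\hat\mu}-J_{\bar W}\to0$ in probability, where $\bar W\in\mathcal W$ is the average of the $k$ channels used. Thus $d(J_{\hat\mu})>\gamma$ w.h.p.

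Every other codeword is independent of the received word. Hoeffding's inequality gives $\Pr(d(J_\nu)\ge\gamma)=e^{-\Omega(k)}$ for $\nu\ne\hat\mu$. A union bound over $G_k$ shows that the agent outputs $\hat\mu$ w.h.p. ∎

*Proof of Theorem 1, part 1.* If there is no useless channel, combine Propositions 1 and 3 with Corollary 1. Otherwise the noise can use a useless channel in every round. Every finite family is then confusable, and Corollary 1 applies. ∎

## V. Case 2: Learning the Instance up to a Reflection

The noise now sees everything the learner observes. However, the agent still knows which arms it pulled, and can test claims about them. No list entry can guess those arms better than the rewards allow, and the true entry attains this limit.

**Proposition 4.** *If $L<\infty$, a $2$-briefing exists in Case 2.*

*Proof.* After the estimation stage, each pair $\{a,b\}$ receives $k$ *challenge rounds*. In each of them the agent pulls $a$ or $b$ according to a fresh private fair coin. The learner guesses the arm whose estimate, $\hat\mu_a$ or $\hat\mu_b$, is nearer to the reward.

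The learner then sends the string of all its guesses, using Lemma 2 with $\eta=1/k$. Meanwhile the agent pulls a fixed arm. Let $S_{ab}$ be the largest fraction of correct guesses for $\{a,b\}$ among the strings in the agent's list, or $0$ if the list is empty. We claim that, in probability and uniformly over the noise,

$$
S_{ab}\to p_{ab}:=\Phi\big(|\mu_a-\mu_b|/2\big), \tag{5}
$$

where $\Phi$ is the standard normal distribution function.

The number $p_{ab}$ is the optimal probability of guessing a coin from its reward. Since $\hat\mu\to\mu$, the learner's fraction of correct guesses converges to $p_{ab}$. Its string is in the list w.h.p., which gives the lower bound in (5).

For the upper bound, note that the list is a function of the challenge rewards and of randomness independent of the coin–reward pairs. Given the challenge rewards and the list, the coins are therefore independent, each with its posterior law given its own reward. Let $\pi(r)$ be the larger of the two posterior probabilities. By Hoeffding's inequality, each of the at most $L$ strings has a fraction of correct guesses at most $k^{-1}\sum_s\pi(r_s)+o(1)$ w.h.p., where the sum is over the challenge rounds of $\{a,b\}$. This average converges to $\mathbb E\pi(r)=p_{ab}$, proving (5).

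The agent chooses $\nu\in G_k$ to minimize

$$
\max_{a<b}\big|\Phi(|\nu_a-\nu_b|/2)-S_{ab}\big|
$$

and outputs $\{\nu,-\nu\}$. Some grid points converge to $\mu$, so the minimum tends to zero in probability. Hence $|\nu_a-\nu_b|\to|\mu_a-\mu_b|$ for every pair.

Fix $b\ne a^\star$ and take the entry with $\nu_{a^\star}\ge\nu_b$. For each $a$,

$$
\nu_a-\nu_b=\frac{|\nu_a-\nu_b|^2+|\nu_{a^\star}-\nu_b|^2-|\nu_a-\nu_{a^\star}|^2}{2|\nu_{a^\star}-\nu_b|}\ \longrightarrow\ \mu_a-\mu_b .
$$

This gives (3). ∎

**Proposition 5.** *In Case 2, if $L\ge2$ and $\mu,-\mu\in\mathcal M$, then $\{\mu,-\mu\}$ is confusable. If $L=\infty$, every finite family is confusable.*

*Proof.* Integrating out private coins describes the learner by kernels $q_t(x_t\mid x^{t-1},r^{t-1})$ and the agent by kernels $\alpha_t(a_t\mid y^t,a^{t-1})$. We use strategies in which $W_t$ is a function of $(Y^{t-1},r^{t-1})$. With $\varphi$ the standard normal density, the joint density of a history is

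$$
\Big[\prod_s q_s(x_s\mid x^{s-1},r^{s-1})\,W_s(y_s\mid x_s)\Big]\Big[\prod_s\alpha_s(a_s\mid y^s,a^{s-1})\,\varphi(r_s-\mu_{a_s})\Big].
$$

The first factor contains no arms and the second contains no inputs. So $X_t$ and $A^{t-1}$ are conditionally independent given $(Y^{t-1},r^{t-1})$.

Index the two instances $\sigma\mu$ by $\sigma\in\{+,-\}$, and put $H_t=(Y^t,\sigma r^t)$. We construct both strategies inductively so that $(H_t,A^t)$ has the same law for both signs.

Suppose this holds at time $t-1$. Let $P_\sigma(h)$ be the law of $X_t$ given $H_{t-1}=h$ under $\sigma\mu$. Since $L\ge2$, there are $W_+(h),W_-(h)\in\mathcal W$ with

$$
P_+(h)W_+(h)=P_-(h)W_-(h).
$$

They can be chosen measurably, because the solution set is nonempty and compact and has closed graph in $(P_+,P_-)$. Under $\sigma\mu$, the noise uses $W_\sigma(H_{t-1})$.

By the conditional independence above, the law of $Y_t$ given $(H_{t-1},A^{t-1})$ is the same for both signs. The agent uses the same kernel, and then $\sigma r_t\sim\mathcal N(\mu_{A_t},1)$ for both signs. This completes the induction.

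If $L=\infty$, let $Q$ belong to every $P\mathcal W$. On any instance, the same construction makes the law of $Y_t$ given $(Y^{t-1},r^{t-1},A^{t-1})$ equal to $Q$. The law of the arm sequence then does not depend on the instance. ∎

*Proof of Theorem 1, part 2.* If $L=1$, sending $\hat\mu$ by Lemma 2 is a $1$-briefing, so both prices equal $1$. If $L=\infty$, apply Proposition 5 and Corollary 1.

If $2\le L<\infty$, the upper bounds follow from Propositions 1 and 4. For the lower bounds, take

$$
\mu=(R,\ R-1,\ -R,\ -R+1,\ 0,\dots,0).
$$

For large $R$, the pair $\{\mu,-\mu\}$ is an $\eta$-family for a matching with two edges. Apply Propositions 2 and 5. ∎

**Remark 1.** Regret behaves differently. Under the strategies of Proposition 5, the expected regrets on $\mu$ and $-\mu$ after $t$ rounds sum to $t\max_a\Delta_a$. So $L\ge2$ forces linear regret in Cases 2 and 3.

## VI. Case 3: The Price Is the List Size

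When the noise sees the executed arms, it knows the agent's entire history, and challenges no longer help.

**Proposition 6.** *In Case 3, every finite family of at most $L$ instances is confusable.*

*Proof.* Put $H_t=(Y^t,A^t)$. Suppose strategies have been defined so that $H_{t-1}$ has the same law on all the instances $\mu^1,\dots,\mu^\ell$. Let $P_i(h)$ be the law of $X_t$ given $H_{t-1}=h$ under $\mu^i$. By (2), there are $W_i(h)\in\mathcal W$ such that $P_i(h)W_i(h)$ does not depend on $i$.

Under $\mu^i$, the noise uses $W_i(H_{t-1})$. The conditional law of $Y_t$ given $H_{t-1}$ is then common to all the instances. So is the agent's kernel for $A_t$, and hence so is the law of $H_t$. ∎

*Proof of Theorem 1, part 3.* If $L<\infty$, sending $\hat\mu$ by Lemma 2 with $\eta=1/k$ is an $L$-briefing. Proposition 1 gives all the upper bounds.

By Propositions 2 and 6, $\rho_3\ge\kappa(E)$ for every graph $E$ with at most $L$ edges. We choose $E$ as follows and use (4).

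- If $2L\le K$, take a matching with $L$ edges. This also gives $\bar\rho_3\ge(L+1)/2$.
- If $2L>K$ and $K$ is even, take a perfect matching.
- If $K$ is odd and $2L\ge K+3$, take a triangle and a perfect matching on the other arms.
- If $K=2L-1$, take a two-edge path and a perfect matching on the other arms.

The values of $\kappa(E)$ are $L$, $K/2$, $K/2$ and $K/2-(3-2\sqrt2)/4$, respectively. ∎

## VII. A Finite-Sample Scheme via Orthogonal Duels

Theorem 1 is asymptotic. For support classes, we now give a deterministic protocol with a guarantee at every confidence level.

Let $L<\infty$. Fix a code of length $n$, with one word for each pair of arms, such that every output sequence is compatible with at most $L$ words.

Length $n=\lceil2(L+1)e^L\log K\rceil$ suffices. To see this, draw all letters independently and uniformly from $L+1$ inputs with no common output. Any $L+1$ given words have distinct letters in a given coordinate with probability $(L+1)!/(L+1)^{L+1}\ge e^{-L}$. There are fewer than $K^{2(L+1)}$ such sets of words, so a union bound applies.

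Let $m$ be the smallest power of two with $m\ge\max\{K^2,n/L\}$. Assign to the pairs $a<b$ distinct nonconstant rows $h_{ab}\in\{\pm1\}^m$ of the Sylvester–Hadamard matrix, and put $h_{ba}=-h_{ab}$. The *duel* of $\{a,b\}$ lasts $m$ rounds. It pulls $a$ where $h_{ab}=1$ and $b$ where $h_{ab}=-1$.

Time is divided into *frames*, and each frame into $L$ *lanes* of $m$ consecutive rounds. For $j\ge0$ put

$$
\epsilon_j=\sqrt{\frac{8\log(4KL(j+1)^2/\delta)}{m2^j}}.
$$

**Algorithm 1 (Elimination by orthogonal duels).**

*Agent.* In each frame, run the duel of every pair compatible with the first $n$ outputs of the previous frame, one duel per lane. A pair that remains in the list keeps its lane. Unused lanes pull arm $0$.

*Comparing $a$ with $b$ at level $j$.*

1. For $2^j+1$ frames, the learner sends the word of $\{a,b\}$ at the start of each frame.
2. For each lane $i$, it sums the inner products of $h_{ab}$ with that lane's rewards over the last $2^j$ frames. Let $Z_i$ be this sum multiplied by $2/(m2^j)$.
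3. If some $Z_i>\epsilon_j$, then $b$ loses. Otherwise, if some $Z_i<-\epsilon_j$, then $a$ loses.

*Learner.* Start with all arms active and an arbitrary champion. For $j=0,1,\dots$, take in turn each active arm other than the champion, and compare it with the current champion at level $j$. Delete the loser, if there is one. If the champion loses, its opponent replaces it. Stop when one arm remains, and output that arm.

**Theorem 2.** *Let $\mathcal W$ be a support class with $L<\infty$, let $K\ge2$, and let the rewards be $1$-sub-Gaussian. In Case 3, with probability at least $1-\delta$, Algorithm 1 outputs $a^\star$ after*

$$
\tau\le C\Big(L\sum_{a\ne a^\star}\frac1{\Delta_a^2}\log\frac{KL\log(e+1/\Delta_a)}{\delta}+LK^3+Kn\Big)
$$

*rounds, where $C$ is a universal constant.*

*Proof sketch.* By orthogonality, duels that the learner did not request contribute no drift to its statistics. The requested duel occupies one lane throughout a comparison. Thus comparisons are reliable without knowledge of the agent's list, and an elimination analysis in the style of [2] applies. The full proof is in Appendix C.

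The bound contains no transition probabilities, and its additive term depends on neither $\delta$ nor the gaps.

## References

[1] M. Karakas, O. Hanna, L. F. Yang, and C. Fragouli, "Best-arm identification with noisy actuation," arXiv:2604.02255, 2026.

[2] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *J. Mach. Learn. Res.*, vol. 7, 2006.

[3] A. Garivier and E. Kaufmann, "Optimal best arm identification with fixed confidence," in *Proc. COLT*, 2016.

[4] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, 1959.

[5] O. A. Hanna, M. Karakas, L. F. Yang, and C. Fragouli, "Multi-arm bandits over action erasure channels," in *Proc. IEEE ISIT*, 2023.

[6] K. S. Reddy, P. N. Karthik, and V. Y. F. Tan, "Best arm identification with arm erasures," in *Proc. IEEE ISIT*, 2024.

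[7] G. Liu and L. Lai, "Action-manipulation attacks against stochastic bandits: Attacks and defense," arXiv:2002.08000, 2020.

[8] C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Inf. Theory*, vol. 2, 1956.

[9] P. Elias, "Zero error capacity under list decoding," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[10] V. Blinovsky, P. Narayan, and M. Pinsker, "Capacity of the arbitrarily varying channel under list decoding," *Probl. Inf. Transm.*, vol. 31, 1995.

[11] B. L. Hughes, "The smallest list for the arbitrarily varying channel," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[12] Y. Zhang, S. Jaggi, and A. J. Budkuley, "Tight list-sizes for oblivious AVCs under constraints," arXiv:2009.03788, 2020.

[13] F. G. S. L. Brandão, A. W. Harrow, J. R. Lee, and Y. Peres, "Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

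[14] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part II: CR capacity," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[15] O. Goldreich, S. Micali, and A. Wigderson, "Proofs that yield nothing but their validity or all languages in NP have zero-knowledge proof systems," *J. ACM*, vol. 38, 1991.

[16] S. Angelopoulos, C. Dürr, and T. Lidbetter, "The expanding search ratio of a graph," in *Proc. STACS*, 2016.

[17] M. L. Fredman and J. Komlós, "On the size of separating systems and families of perfect hash functions," *SIAM J. Algebraic Discrete Methods*, vol. 5, 1984.

## Appendix A: Proof of Proposition 1

Fix $\eta\in(0,1)$. Implied constants may depend on $\mu,K,\ell,\eta$, but not on the noise strategy.

### Step 1: Round robin

Let the agent cycle through the arms. After $i$ cycles, the learner stops if one empirical mean exceeds all the others by more than $2\sqrt{\log(2Ki^2/\delta)/i}$, and outputs that arm.

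A given wrong arm does so with probability at most $\delta/(2Ki^2)$. Summing over arms and cycles shows that the protocol is $\delta$-correct.

At $i=\lceil4(1+\eta)D/\Delta_{\min}^2\rceil$, the threshold tends to $\Delta_{\min}/\sqrt{1+\eta}$, so the learner has stopped w.h.p. Since $T^\star(\mu)\ge8/\Delta_{\min}^2$, this proves $\rho_j\le K/2$.

From some $i=O(D)$ onward, the threshold is at most $\Delta_{\min}/2$. The probability of not having stopped is then at most $Ke^{-i\Delta_{\min}^2/16}$. Hence the stopping time has second moment $O(D^2)$.

### Step 2: Public arm sequences

The protocol first runs the briefing with an index $k=k(\delta)$ chosen below. The agent discards entries outside $\mathcal M$ and ignores the channel from then on.

After every $\lceil1/\eta\rceil$ subsequent *execution rounds*, one round is reserved for the procedure of Step 1, run with error probability $\delta/2$. The learner stops as soon as either that procedure or rule (7) below stops. Until Step 5, time counts execution rounds only.

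For $\nu\in G_k\cap\mathcal M$, choose a probability vector $w(\nu)$ with $g(w(\nu);\nu)=1/T^\star(\nu)$, and put

$$
m(\nu)=\lceil(1+\eta)T^\star(\nu)D\rceil,\qquad B=\ell\max_\nu m(\nu).
$$

Let $M$ be the number of ordered lists of at most $\ell$ distinct such points. Let $k(\delta)\to\infty$ so slowly that, for small $\delta$, both $M$ and the length of the briefing are at most $\sqrt D$, and $B\le D^2$.

For each ordered list, independently draw a word $u\in\mathcal K^B$. It has one *block* for each entry $\nu$, in order, consisting of $m(\nu)$ i.i.d. letters with law $w(\nu)$. The remainder is padded with arm $0$. Words are identified with the lists that index them.

Consider a word $u$, its block $J$ for an entry $\nu$, and an arm $a$. Let $I$ be either $J$ or a set $\{s\in J:u'_s=b\}$, where $u'\ne u$ is a word and $b$ is an arm. We require, for all these choices,

$$
\Big|\#\{s\in I:u_s=a\}-w_a(\nu)|I|\Big|\le\sqrt{|I|\log D}. \tag{6}
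$$

By Hoeffding's inequality, applied conditionally on $u'$, each requirement fails with probability at most $2/D^2$. There are $O(M^2)=O(D)$ requirements. For small $\delta$ we may therefore fix public words satisfying all of them. For larger $\delta$, use round robin alone.

The agent orders its list as in Step 5 and pulls the arms of the corresponding word. After the word ends, only the reserved rounds are used for inference.

### Step 3: Stopping rule and correctness

For $t\le B$, write $\lambda_u^t=(\lambda_{u_1},\dots,\lambda_{u_t})$ and define

$$
V_t=\{\lambda_u^t:u\text{ a word},\ \lambda\in\mathbb R^K\},\qquad
V_t(b)=\{\lambda_u^t:u\text{ a word},\ \lambda\in\mathrm{Alt}(b)\}.
$$

Put $z=\sqrt{2K}+\sqrt{2\log(2MB/\delta)}$, so that $z=\sqrt{2D}+O(1)$. The learner stops and outputs $b$ if

$$
\operatorname{dist}(r^t,V_t(b))^2-\operatorname{dist}(r^t,V_t)^2>z^2, \tag{7}
$$

where distances are Euclidean.

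Condition on the agent's word $u$, whether or not the briefing succeeded. Then $r^t=\mu_u^t+\xi^t$ with $\xi^t$ standard Gaussian. Let $Z$ be the maximum, over $t\le B$ and words $u'$, of the norm of the projection of $\xi^t$ onto the subspace

$$
\{\lambda_u^t+\tilde\lambda_{u'}^t:\lambda,\tilde\lambda\in\mathbb R^K\}.
$$

Each such subspace has dimension at most $2K$. Gaussian concentration and a union bound give

$$
\Pr(Z>\sqrt{2K}+y)\le MBe^{-y^2/2}\qquad(y\ge0).
$$

Thus $\Pr(Z>z)\le\delta/2$, and $Z\le D^{1/4}$ w.h.p.

For $v\in V_t$ and $d=\|v-\mu_u^t\|$, expanding the square gives

$$
\|r^t-v\|^2-\|\xi^t\|^2\ge d^2-2dZ\ge-Z^2. \tag{8}
$$

If $b\ne a^\star$, then $\mu_u^t\in V_t(b)$, so the first term of (7) is at most $\|\xi^t\|^2$. By (8), the left side of (7) is then at most $Z^2$. Hence rule (7) errs with probability at most $\delta/2$, and the combined protocol is $\delta$-correct.

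### Step 4: One accurate block suffices

Suppose an entry $\nu$ satisfies (3) with $\theta<1$. Then its best arm is $a^\star$, and its gaps are within factors $1\pm\theta$ of those of $\mu$. Write $m=m(\nu)$ and $w=w(\nu)$. By (1), a sufficiently small $\theta=\theta(\eta)$ ensures

$$
m\le(1+\eta)^2T^\star(\mu)D+1,\qquad g(mw;\mu)\ge(1+\eta/2)D. \tag{9}
$$

Let $J$ be the block of $\nu$ in the agent's word $u$. Let $t$ be its last round, and put $n_a=\#\{s\in J:u_s=a\}$. By (6), (9) and the Lipschitz property,

$$
g(n;\mu)\ge(1+\eta/2)D-o(D).
$$

We claim that every $v=\lambda_{u'}^t$ with $\lambda\in\mathrm{Alt}(a^\star)$ satisfies

$$
\|v-\mu_u^t\|^2\ge2g(n;\mu)-O(\log D). \tag{10}
$$

If $u'=u$, restrict the sum of squares to $J$ and apply (1).

If $u'\ne u$, put $\bar\mu=\sum_aw_a\mu_a$, $e_s=\mu_{u_s}-\bar\mu$ and $J_b=\{s\in J:u'_s=b\}$. The vector $v$ is constant on $J_b$. For nonempty $J_b$, minimizing over this constant gives

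$$
\sum_{s\in J_b}(\mu_{u_s}-\lambda_b)^2\ge\sum_{s\in J_b}e_s^2-\frac1{|J_b|}\Big(\sum_{s\in J_b}e_s\Big)^2.
$$

Since $\sum_aw_a(\mu_a-\bar\mu)=0$, condition (6) bounds the subtracted term by $(\sum_a|\mu_a-\bar\mu|)^2\log D$. Summing over $b$ yields

$$
\|v-\mu_u^t\|^2\ge\sum_an_a(\mu_a-\bar\mu)^2-O(\log D).
$$

The constant vector $(\bar\mu,\dots,\bar\mu)$ lies in $\mathrm{Alt}(a^\star)$, so (1) gives (10).

Consequently every point of $V_t(a^\star)$ is at distance at least $d_0=\sqrt{(2+\eta/2)D}$ from $\mu_u^t$, once $\delta$ is small. On the event $Z\le D^{1/4}$, we have $d_0>z+2Z$ for small $\delta$. Since $\operatorname{dist}(r^t,V_t)\le\|\xi^t\|$, inequality (8) shows that the left side of (7) for $b=a^\star$ is at least $d_0(d_0-2Z)>z^2$. The learner therefore stops by the end of $J$ w.h.p.

### Step 5: Ordering the blocks

For the high-probability bound, the agent orders its entries by increasing $m(\cdot)$. The block of $\nu$ then ends within $\ell\,m(\nu)$ execution rounds. Including the briefing and the reserved rounds, (9) gives w.h.p.

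$$
\tau\le(1+\eta)^3\ell\,T^\star(\mu)D+o(D).
$$

For the expectation bound, the agent draws independent exponential variables with means $m(\nu)^2$, one per entry, and orders the entries by increasing value. An entry of length $m'$ precedes one of length $m$ with probability $m^2/(m^2+m'^2)$. Its expected contribution to the delay is

$$
\frac{m'm^2}{m^2+m'^2}\le\frac m2.
$$

So, given the list, the block of any entry $\nu$ ends after at most $(\ell+1)m(\nu)/2$ execution rounds in expectation.

The event that the briefing fails or $Z>D^{1/4}$ has probability $o(1)$. By Cauchy–Schwarz and the second-moment bound of Step 1, it contributes $o(D)$ to $\mathbb E[\tau]$. Therefore

$$
\mathbb E[\tau]\le(1+\eta)^3\,\frac{\ell+1}{2}\,T^\star(\mu)D+o(D).
$$

Since $\eta$ is arbitrary, the proposition follows. ∎

## Appendix B: Proof of Proposition 2

Let $N(t)$ be the vector of pull counts after $t$ rounds.

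### Step 1: Stopping requires enough samples

The following is a version of the usual change-of-measure bound [3], [4].

**Lemma 3.** *Fix $\mu\in\mathcal M$, $c>0$ and $\eta\in(0,1)$. For any family of $\delta$-correct protocols, uniformly over noise strategies,*

$$
\Pr\nolimits_\mu\big(\tau\le cD,\ g(N(\tau);\mu)<(1-\eta)D\big)\to0.
$$

*Proof.* Instances in $\mathcal M$ with best arm different from $a^\star$ are dense in $\mathrm{Alt}(a^\star)$. By continuity and compactness, there is a finite set $\Lambda$ of such instances with

$$
\min_{\lambda\in\Lambda}\frac12\sum_an_a(\mu_a-\lambda_a)^2\le g(n;\mu)+\eta/3\qquad\text{whenever }\|n\|_1\le c.
$$

Use the same noise strategy under $\mu$ and $\lambda$. Only the reward densities differ, so the log-likelihood ratio of the full history is

$$
R_t(\lambda)=\frac12\sum_aN_a(t)(\mu_a-\lambda_a)^2+\sum_{s\le t}(\mu_{A_s}-\lambda_{A_s})(r_s-\mu_{A_s}).
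$$

Under $\mu$, the last sum is a martingale with variance $O(t)$. By the $L^2$ maximal inequality, it is at most $\eta D/3$ for all $t\le cD$ and $\lambda\in\Lambda$, except with probability $O(1/D)$.

Outside this exception, the event in the lemma implies $R_\tau(\lambda)\le(1-\eta/3)D$ for some $\lambda\in\Lambda$. For each such $\lambda$, a change of measure gives

$$
\Pr\nolimits_\mu\big(\tau\le cD,\ \hat a=a^\star,\ R_\tau(\lambda)\le(1-\eta/3)D\big)\le e^{(1-\eta/3)D}\,\delta=\delta^{\eta/3}.
$$

Finally, the probability under $\mu$ of stopping with $\hat a\ne a^\star$ is at most $\delta$. ∎

### Step 2: The high-probability bound

Suppose a family of protocols attains the factor $\rho$. Take a confusable $\eta$-family for $E$ and, for each $\delta$, the corresponding noise strategies. Put $t=\lfloor\rho(8+\eta)D\rfloor$.

Let $e=\{a,b\}\in E$. Under $\mu^e$ we have $\tau\le t$ w.h.p. By Lemma 3, equation (1) and monotonicity, w.h.p.

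$$
\frac{N_a(t)N_b(t)}{N_a(t)+N_b(t)}\ge2(1-\eta)D.
$$

This event depends only on the arm sequence, whose law is common to the whole family. For small $\delta$, the events for all edges therefore hold simultaneously with positive probability. Hence

$$
\rho(8+\eta)D\ge\|N(t)\|_1\ge8(1-\eta)\kappa(E)D.
$$

Letting $\eta\to0$ gives $\rho\ge\kappa(E)$.

### Step 3: The expectation bound

Let $E$ be a matching with $\ell$ edges. For $e=\{a,b\}$, let $s_e$ be the smaller of $8\ell D$ and the first time at which $N_a+N_b\ge8(1-\eta)D$.

Since $g(n;\mu^e)\le(n_a+n_b)/8$, Lemma 3 gives $\Pr_{\mu^e}(\tau<s_e)\to0$. Thus $\mathbb E_{\mu^e}[\tau]\ge\mathbb E[s_e]-o(D)$, where the right side uses the common law of the arm sequence.

The edges are disjoint, so the $i$-th smallest of the $s_e$ is at least $8i(1-\eta)D$. Summing gives

$$
\sum_{e\in E}\mathbb E_{\mu^e}[\tau]\ge4\ell(\ell+1)(1-\eta)D-o(D).
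$$

If the protocols attain the factor $\rho$ in expectation, the left side is at most $\ell\rho(8+\eta)D+o(D)$. Letting $\delta\to0$ and then $\eta\to0$ gives $\rho\ge(\ell+1)/2$. ∎

## Appendix C: Proof of Theorem 2

### Step 1: Comparisons are reliable

A lane running the duel of $\{c,d\}$ has mean vector

$$
\tfrac12(\mu_c+\mu_d)\mathbf 1+\tfrac12(\mu_c-\mu_d)h_{cd}.
$$

Its inner product with $h_{ab}$ is $m(\mu_a-\mu_b)/2$ if $\{c,d\}=\{a,b\}$, and zero otherwise. An unused lane also gives zero. In a level-$j$ comparison we therefore have

$$
Z_i=f_i(\mu_a-\mu_b)+\zeta_i,
$$

where $f_i\in[0,1]$ is the fraction of the counted frames in which lane $i$ runs $\{a,b\}$.

The term $\zeta_i$ is $2/(m2^j)$ times a signed sum of $m2^j$ variables $r_t-\mu_{A_t}$. The signs and rounds are fixed when the comparison starts. Each variable is centered and $1$-sub-Gaussian given the past, whatever the noise does. Hence

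$$
\Pr(|\zeta_i|>\epsilon_j)\le2e^{-m2^j\epsilon_j^2/8}=\frac{\delta}{2KL(j+1)^2}.
$$

There are fewer than $K$ comparisons per level. A union bound shows that, with probability at least $1-\delta$, every comparison has $|\zeta_i|\le\epsilon_j$ in every lane. We work on this event.

An arm can then lose only to a strictly better arm. Moreover, the requested pair is in the agent's list in every counted frame and keeps its lane, so $f_i=1$ for some $i$. Thus $b$ loses whenever $\mu_a-\mu_b>2\epsilon_j$, and symmetrically for $a$.

### Step 2: Elimination

Arm $a^\star$ is never deleted, and the champion's mean never decreases. During level $j$, arm $a^\star$ either is the champion or is compared with it. So the champion at the end of the level has gap at most $2\epsilon_j$.

The sequence $\epsilon_j$ is decreasing, since $4KL/\delta\ge8$. For $a\ne a^\star$, let $j_a$ be the least $j$ with $4\epsilon_j<\Delta_a$. If $a$ is still active at level $j_a+1$, it is not the champion. It is then compared with a champion whose mean exceeds $\mu_a$ by more than $2\epsilon_{j_a}$, and it is deleted.

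### Step 3: Number of rounds

Charge each comparison to the challenger, unless the challenger is $a^\star$, in which case charge the champion. Each suboptimal arm is charged at most twice per level. A level-$j$ comparison lasts at most $2^{j+1}Lm$ rounds. Therefore

$$
\tau\le16L\sum_{a\ne a^\star}m2^{j_a}.
$$

If $j_a\ge1$, its minimality gives

$$
m2^{j_a}\le256\,\Delta_a^{-2}\log(4KLj_a^2/\delta).
$$

This implies $j_a=O(\log(e+1/\Delta_a)+\log\log(4KL/\delta))$. Substituting back, and including the case $j_a=0$, we obtain

$$
m2^{j_a}\le m+C'\Delta_a^{-2}\log\frac{KL\log(e+1/\Delta_a)}{\delta}
$$

for a universal constant $C'$. Since $Lm\le2(LK^2+n)$, summing over $a$ proves the theorem. ∎
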